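\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tg}{\tilde{\nabla}G}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\title{A tuning-free stochastic three-block splitting algorithm with optimal sample complexity and its application to quantized networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a neural network with quantized weights leads to the minimization of $F(x)+G(y)+H(x,y)$, where $F$ is non-convex and non-smooth and $G$ is seen only through stochastic gradients. Bian, Liu and Zhang proved that $\mathcal{O}(\epsilon^{-4})$ samples give an $\epsilon$-stationary point, provided that the step size is tuned to global smoothness and expected smoothness constants. We give an algorithm that is told no constant of $G$ or of the noise. It needs $\mathcal{O}(L_1\Delta\sigma^2\epsilon^{-4})+\tilde{\mathcal{O}}((L_1\Delta+\sigma^2)\epsilon^{-2})$ samples, where $\Delta$ is the initial gap, and $L_1$ and $\sigma^2$ bound the smoothness of $G$ and the variance near one sublevel set. The leading term does not involve $H$, has no logarithmic factor, and matches the lower bound for methods that know all constants. The same algorithm attains the optimal rate $\epsilon^{-3}$ if the sampled losses are smooth, and the optimal rate $\epsilon^{-(3p-2)/(p-1)}$ if the noise has only a $p$-th moment, without knowing $p$ or which case occurs. To our knowledge, this additive cost of tuning is new even for $F=H=0$.
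\end{abstract}

\section{Introduction}

\subsection{Background}

Storing each weight of a deep neural network in one or a few bits greatly reduces the cost of inference. Methods such as BinaryConnect \cite{CBD}, XNOR-Net \cite{RORF} and BinaryRelax \cite{Yin} train such networks by combining stochastic gradient steps with projections onto a non-convex set.

Complexity theorems for problems of this kind usually prescribe the step size and the batch size in terms of the smoothness of the loss and the size and tail of the noise. For a network these quantities are unknown. Global constants may not even exist: already $(w_1w_2-1)^2$ has no Lipschitz gradient. The standard remedy is to run a grid of settings separately, which multiplies the cost by the size of the grid. This paper shows that the multiplicative loss can be avoided.

\subsection{Problem formulation and motivation}

Bian, Liu and Zhang \cite{BLZ} couple floating-point weights $W$ to quantized weights $\tilde W$ through
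\begin{equation}\label{eq:quant}
\min_{W,\tilde W}\ \mathcal{I}_{\cQ}(\tilde W)+G(W)+\frac{\lambda}{2}\|W-\tilde W\|^2 ,
\end{equation}
where $G$ is the loss and $\mathcal{I}_{\cQ}$ is the indicator function of the set of quantized weights. This is an instance of
\begin{equation}\label{eq:model}
\min_{z=(x,y)}\ \Phi(z):=F(x)+G(y)+H(x,y).
\end{equation}
We write $R=F+H$ for the explicitly given part of $\Phi$. A point $z$ is \emph{$\epsilon$-stationary} if
\[
\res(z):=\dist\big(0,\nabla_xH(z)+\partial F(x)\big)+\|\nabla G(y)+\nabla_yH(z)\|\le\epsilon .
\]
Here $\partial F$ is the Fr\'echet subdifferential, so our bounds also hold for the limiting one.

The main theorem of \cite{BLZ} concerns their algorithm STAM. It assumes that $\nabla G$ is $L_1$-Lipschitz, that $H$ is smooth, and that an unbiased estimator $\tg$ satisfies the expected smoothness (ES) inequality of \cite{KR}:
\begin{equation}\label{eq:ES}
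\E\|\tg(y)\|^2\le 2A_0\big(G(y)-\inf G\big)+B_0\|\nabla G(y)\|^2+C_0\qquad\text{for all }y .
\end{equation}
Some iterate is then $\epsilon$-stationary in expectation after a number of iterations whose leading term has order
\begin{equation}\label{eq:old}
L'D\,(AD+C)\,\epsilon^{-4}.
\end{equation}
Here $D$ is an initial gap, $L'\ge L_1+L_3$, $A=2\max\{A_0+B_0L_1,L_3\}$, $C\ge 2C_0$, and $L_3$ is the Lipschitz constant of $\nabla_yH(x,\cdot)$.

The exponent $4$ cannot be lowered under these hypotheses alone \cite{ACD}. There is room for improvement in three other respects.
\begin{enumerate}
\item The step size depends on $L'$, $A$ and $C$, and the underlying estimate grows exponentially if the step is too long.
\item The hypotheses are global.
\item For \eqref{eq:quant} one has $L_3=\lambda$. Hence \eqref{eq:old} grows like $\lambda^2$, although a large $\lambda$ is what forces $W$ to be close to $\tilde W$.
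\end{enumerate}

\subsection{The proposed algorithm and related work}

A tuned mini-batch method takes some number $\cK$ of steps with some number $\cB$ of samples each. Checking whether a piece of a trajectory has lowered $\Phi$ is much cheaper. We integrate fresh stochastic gradients along it, which takes about $\cK+\cB$ samples. All candidate settings can therefore share one trajectory: a verified decrease is kept, whichever setting produced it, and any other trial is undone. We always try the longest admissible step, and we retire settings that fail too often. A setting with a longer step than the tuned one then survives only while it is about as productive.

Algorithm \ref{alg:step} is a subroutine that draws no samples. It uses an upper bound $L_H>0$ on the Lipschitz constants of $\nabla_xH(\cdot,y)$ and $\nabla_yH(x,\cdot)$; in \eqref{eq:quant}, $L_H=\lambda$. Algorithm \ref{alg:main} is the method. It evaluates $R$ but never $G$. Its parameter $\Lambda$ fixes a range of scales and a confidence level, and the \emph{default} $\Lambda=\lceil(\log_2N)^2\rceil$ needs no information about the problem.

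\begin{algorithm}[htp]
\caption{The alternating step $\mathrm{Step}(z,g,\kappa,h)$}\label{alg:step}
\textbf{Step 0.} Put $(x,y)=z$ and $\ell=0$, and let $M(x',y')=R(x',y')+\langle g,y'\rangle$.

\textbf{Step 1.} Repeat the following pass.
\begin{enumerate}
\item[(a)] Choose $x'\in\arg\min_v\{F(v)+\langle\nabla_xH(x,y),v-x\rangle+L_H\|v-x\|^2\}$. Put $a=3L_H\|x'-x\|$, then $x\leftarrow x'$, and then $d=g+\nabla_yH(x,y)$.
\item[(b)] If $a\le\kappa$ and $\|d\|\le2\kappa$, return $(x,y)$ and report a \emph{stall}.
\item[(c)] If $\|d\|>2\kappa$, put $s=\min\{\kappa/L_H,h-\ell\}$, $y\leftarrow y-sd/\|d\|$ and $\ell\leftarrow\ell+s$.
\item[(d)] If $M(x,y)\le M(z)-\kappa h$, return $(x,y)$ and report a \emph{move}.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[htp]
\caption{Audited Three-block Alternating Minimization (ATAM)}\label{alg:main}
\textbf{Step 0.} Take $z^0\in\operatorname{dom}\Phi$, a budget $N$ and an integer $\Lambda\ge\max\{40,\log_2N\}$, with $N\ge7000\Lambda^4$. Put $J=10\Lambda$ and $T=140\Lambda^3$. Let $m$ be the largest power of two with $5JTm\le N$.

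A \emph{setting} is a triple $(h,b,\chi)$, where $h\in[2^{-4\Lambda},2^{\Lambda}]$ and $b\in[1,m]$ are integer powers of two and $\chi\in\{0,1\}$. Each setting has score $0$. Initialize the anchor $\bar z=z^0$, the level $\kappa=2^{2\Lambda}$ and the ceiling $\bar h=2^{-4\Lambda}$.

\textbf{Step 1.} Perform the following \emph{trial} $T$ times, always with fresh samples.
\begin{enumerate}
\item[(a)] \emph{Select.} Among the settings with $h\le\bar h$ and score less than $J$, take one with the largest $h$. If there is none, go to Step 2. Put $u=\kappa mh/100$ and $z_0=\bar z$.
\item[(b)] \emph{Run.} For $i=0,\dots,m-1$, put $z_{i+1}=(x_{i+1},y_{i+1})=\mathrm{Step}(z_i,g_i,\kappa,h)$. If $b$ divides $i$, then $g_i$ is the mean of $Jb$ stochastic gradients at $y_i$. Otherwise
\[
g_i=g_{i-1}+\frac{\chi}{J}\sum_{j=1}^J\big[\tg(y_i;\omega_{ij})-\tg(y_{i-1};\omega_{ij})\big].
\]
\item[(c)] \emph{Audit.} For $0\le k\le m$, let $S_k$ be a median over $j=1,\dots,J$ of
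\[
S_k^j=R(z_k)-R(z_0)+\sum_{i<k}\langle\tg(y_i;\omega'_{ij}),y_{i+1}-y_i\rangle .
\]
The trial is \emph{safe} if $\max_kS_k\le2u$.
\item[(d)] \emph{Validate.} Draw $I$ uniformly from $\{0,\dots,m-1\}$. Let $\bar g^1,\dots,\bar g^J$ each be a mean of $m$ stochastic gradients at $y_{I+1}$. Let $V$ be a median of the numbers $\|\bar g^j+\nabla_yH(z_{I+1})\|$.
\item[(e)] \emph{Update.} If the trial is safe and $S_m\le-7u$, it is a \emph{success}: put $\bar z\leftarrow z_m$ and $\bar h\leftarrow\max\{\bar h,2h\}$.

If it is safe, step $I$ was a stall and $V\le4\kappa$, it makes a \emph{record}: put $\hat z_\kappa=z_{I+1}$, and then $\kappa\leftarrow\kappa/2$.

If neither happens, it is a \emph{failure} and the score of the setting rises by $1$. Otherwise the score drops by $1$.
\end{enumerate}
\textbf{Step 2.} Output the records $\hat z_\kappa$.
\end{algorithm}

A trial evaluates at most $5Jm$ stochastic gradients, so the budget is respected.

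For problems with a non-convex non-smooth term, tuned methods include SPRING \cite{DTLDS} and those of Xu, Jin and Yang \cite{XJY}. The latter reach $\epsilon^{-4}$ under bounded variance and $\epsilon^{-3}$ with smooth samples. Variance reduction under ES is treated in \cite{Long}. If the noise has a bounded $p$-th moment, $1<p\le2$, the optimal smooth rate is $\epsilon^{-(3p-2)/(p-1)}$ \cite{Zhang,LZ}; see \cite{FSCR} for smooth samples.

Methods that need no tuning have been studied mainly for $F=H=0$. AdaGrad-type and normalized methods reach the exponents $4$ and $3$, but with a worse dependence on the constants than tuned methods \cite{Faw,YLFH,LKC}. The closest results are those of Attia and Koren \cite{AK} and Khaled and Jin \cite{KJ}. They match tuned SGD by a grid search, under bounded or light-tailed noise, with logarithmic factors in the leading term. When $p$ is unknown, Liu and Zhou \cite{LZ} and H\"ubler, Fatkhullin and He \cite{HFH} obtain $\epsilon^{-2p/(p-1)}$. A parameter-free method for the different criterion of Goldstein stationarity appears in \cite{PF}. For the expected objective gap in non-smooth convex problems, a multiplicative price of adaptivity is unavoidable \cite{CH}.

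Our ingredients have precedents. The $x$-update is that of PALM \cite{BST}. The estimator with $\chi=1$ is that of SARAH and SPIDER \cite{SARAH,SPIDER}. Medians of means go back to \cite{NY}, and validation of candidates to \cite{GL}. Stochastic gradients along a path represent differences of function values in \cite{CMO}. Stopping the analysis at the exit from a sublevel set is used in \cite{LQTRJ}. Stochastic line searches accept and reject steps, using function estimates of controlled accuracy \cite{PS}. Eliminating candidates that fall short of a promised performance is familiar from model selection for bandits \cite{PDGB}. What we add is an audit that stays valid for badly chosen settings although no constant is known, and the accounting that makes the cost of the search additive.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Assumptions.} We need uniform continuity of $\nabla G$ and uniform integrability of the noise near one sublevel set only. Elsewhere the estimator may be arbitrary. This covers the smoothness and ES hypotheses of \cite{BLZ} when $R$ is bounded below, as it is in \eqref{eq:quant}.
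\item \textbf{Algorithm.} ATAM uses no smoothness constant of $G$, no noise level, no tail index and no bound on the initial gap.
\item \textbf{Convergence Analysis.} The sample complexity is $\mathcal{O}(\cK\cB)+\tilde{\mathcal{O}}(\cK+\cB)$ (Theorem \ref{thm:main}). Under ES this improves \eqref{eq:old} to a minimax optimal leading term that is free of $H$ (Theorem \ref{thm:rate}). For $F=H=0$ it removes the logarithmic factors from the leading term of \cite{AK,KJ}, as well as their tail assumptions. It also improves the exponent of \cite{LZ,HFH} for unknown $p<2$ to the optimal one (Corollary \ref{cor:tails}).
\item \textbf{Application.} For quantized networks with smooth activations, and with bounded $\cQ$ or weight decay, $\mathcal{O}(\epsilon^{-3})$ samples suffice uniformly as $\lambda\to\infty$.
\end{itemize}

Section \ref{sec:conv} states the assumptions and results. Section \ref{sec:app} treats model \eqref{eq:quant}, and Section \ref{sec:end} concludes. The proofs are in the appendices.

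\section{Gradient Estimator and Convergence}\label{sec:conv}

We first describe the estimator and the condition on its noise, and relate that condition to ES. We then analyze one trial and derive the rates.

\subsection{Unbiased Gradient Estimator}

A query at $y\in\mathbb{R}^n$ returns a vector $\tg(y;\omega)$, where the samples $\omega$ are independent and identically distributed. The noise is $\xi(y;\omega)=\tg(y;\omega)-\nabla G(y)$. The estimator and all choices made by the algorithms are assumed measurable. Fix $\Delta>0$ with $\Phi(z^0)-\inf\Phi\le\Delta$, and put
\[
\cY=\{y:\ \Phi(x,y)\le\Phi(z^0)+\Delta\ \text{ for some }x\}.
\]
The estimator is \emph{unbiased on $\cY$} if $\E\,\xi(y;\omega)=0$ for all $y\in\cY$. Neither $\Delta$ nor $\cY$ is known to the algorithm.

Let $q\in(1,2]$ and $\bar L\in(0,\infty]$ be such that
\begin{equation}\label{eq:two}
\E\|\xi(y;\omega)-\xi(y';\omega)\|^q\le\bar L^q\|y-y'\|^q\qquad(y,y'\in\cY).
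\end{equation}
This is no restriction, since $\bar L=\infty$ is allowed. In that case entries containing $\bar L$ are omitted from the minima below. If a sample cannot be evaluated at two points, we drop the settings with $\chi=1$ and put $\bar L=\infty$.

\begin{remark}\label{rem:sum}
The case in which \cite{BLZ} verify ES is $G=\frac1{n_0}\sum_{i}G_i$ with $L_1^i$-smooth summands that are bounded below. There $\tg=\frac1{n_0}\sum_iv_i\nabla G_i$, with $\E v_i=1$ and $\E v_i^2<\infty$. By convexity of the squared norm, \eqref{eq:two} then holds with $q=2$ and $\bar L^2=\frac1{n_0}\sum_i(L_1^i)^2\,\E v_i^2<\infty$.
\end{remark}

\subsection{Moments of Stochastic Gradient}

Our assumptions refer to an accuracy $\eta>0$, which appears only in the analysis.

\begin{assumption}\label{ass:noise}
There is $\cB\ge1$ such that, with $\psi(t)=\min\{t,t^2/\cB\}$, every $y\in\cY$ satisfies
\begin{equation}\label{eq:noise}
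\E\,\xi(y;\omega)=0\qquad\text{and}\qquad\E\,\psi\big(\|\xi(y;\omega)\|/\eta\big)\le1 .
\end{equation}
\end{assumption}

If the estimator is unbiased on $\cY$ and its noise is uniformly integrable there, such a $\cB$ exists for every $\eta$. The next lemma gives explicit values.

\begin{lemma}\label{lem:moment}
Let the estimator be unbiased on $\cY$.
\begin{enumerate}
\item[(i)] If $\E\|\xi(y;\omega)\|^p\le\sigma^p$ on $\cY$ for some $p\in(1,2]$, then Assumption \ref{ass:noise} holds with $\cB=\max\{1,(\sigma/\eta)^{p/(p-1)}\}$.
\item[(ii)] Suppose that $G$ and $R$ are bounded below, $\nabla G$ is $L_1$-Lipschitz and \eqref{eq:ES} holds. Then (i) applies with $p=2$ and
\begin{equation}\label{eq:sigma}
\sigma^2=2\big(A_0+(B_0-1)_+L_1\big)\big(\Phi(z^0)+\Delta-\inf G-\inf R\big)+C_0 .
\end{equation}
\end{enumerate}
\end{lemma}

The number $\cB$ is a sample size that estimates one gradient to accuracy $\mathcal{O}(\eta)$, in the following sense.

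\begin{lemma}\label{lem:max}
Let $X_1,\dots,X_r$ be martingale differences in a Euclidean space, with $r\ge\cB$. If $\E[\psi(\|X_i\|/\eta)\mid\mathcal{F}_{i-1}]\le1$ for all $i$, then $\E\max_{k\le r}\|X_1+\dots+X_k\|\le4r\eta$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lem}.

\subsection{Convergence Analysis}

\begin{assumption}\label{ass:fun}
The functions in \eqref{eq:model} have the following properties.
\begin{enumerate}
\item[(a1)] $F$ is proper and lower semicontinuous, $G$ and $H$ are continuously differentiable, and $\Phi$ is bounded below.
\item[(a2)] $\nabla_xH(\cdot,y)$ and $\nabla_yH(x,\cdot)$ are $L_H$-Lipschitz for all $x$ and $y$.
\item[(a3)] There is $\rho>0$ such that $\|\nabla G(y')-\nabla G(y)\|\le\eta$ whenever $y\in\cY$ and $\|y'-y\|\le\rho$.
\end{enumerate}
\end{assumption}

No Lipschitz condition across the two blocks of $H$ is needed. Define
\[
\cK=\frac{\Delta}{\eta\rho},\qquad
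\bar\rho=\frac{\eta\,\cB^{1-1/q}}{\bar L},\qquad
\cW=\frac{\cB\Delta}{\eta\max\{\rho,\bar\rho\}}=\min\Big\{\cK\cB,\ \frac{\bar L\Delta\,\cB^{1/q}}{\eta^2}\Big\}.
\]

\begin{lemma}\label{lem:step}
Under (a1) and (a2), Algorithm \ref{alg:step}, started at $z\in\operatorname{dom}\Phi$, stops after at most $1+18L_Hh/\kappa$ passes. Its $x$-updates do not increase $\Phi$, and its $y$-updates have total length at most $h$. Its output $z^+$ satisfies $M(z^+)\le M(z)$. After a move, $M(z^+)\le M(z)-\kappa h$. After a stall,
\[
\dist\big(0,\nabla_xH(z^+)+\partial F(x^+)\big)\le\kappa,\qquad\|g+\nabla_yH(z^+)\|\le2\kappa .
\]
\end{lemma}

Call a trial \emph{regular} if, at its start,
\begin{equation}\label{eq:reg}
\kappa\ge2^{16}\eta,\qquad\Phi(\bar z)\le\Phi(z^0),\qquad 3\kappa m\bar h/100\le\Delta .
\end{equation}
The decisions of a regular trial can be trusted whatever its setting, even if its path leaves $\cY$.

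\begin{lemma}\label{lem:audit}
Let Assumptions \ref{ass:noise} and \ref{ass:fun} hold, and let $m\ge\max\{\cK,\cB\}$. Given the past, a regular trial has the following two properties with probability at least $1-2^{1-J}$.
\begin{enumerate}
\item[(i)] If it is a success, then $\Phi(z_m)\le\Phi(z_0)-6u$.
\item[(ii)] If it makes a record, then $\res(\hat z_\kappa)\le6\kappa$.
\end{enumerate}
\end{lemma}

Property (i) explains the ceiling. A success shows that $6u\le\Delta$, which is exactly the last condition in \eqref{eq:reg} for the doubled step. The algorithm thus maintains that condition without knowing $\Delta$.

Call a setting $(h,b,\chi)$ \emph{good} if $Jb\ge\cB$ and either $\chi=0$ and $bh\le\rho$, or $\chi=1$ and $bh\le\bar\rho$.

\begin{lemma}\label{lem:good}
Under the hypotheses of Lemma \ref{lem:audit}, a regular trial with a good setting is a failure with conditional probability at most $1/3$.
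\end{lemma}

These three lemmas are also proved in Appendix \ref{app:lem}. They lead to our general bound.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:noise} and \ref{ass:fun} hold with $\eta,\rho\in[2^{-\Lambda},2^{\Lambda}]$ and $\Delta\ge2^{-\Lambda}$. Suppose that
\[
N\ge14000\,\Lambda^4\max\{\cK,\cB\}.
\]
Then ATAM has the following properties with probability at least $1-2^{-8\Lambda}$.
\begin{enumerate}
\item[(i)] Every record of level $\kappa\ge2^{16}\eta$ satisfies $\res(\hat z_\kappa)\le6\kappa$. The trials at these levels use at most $N+\Lambda^3L_H\Delta/\eta^2$ proximal steps for $F$.
\item[(ii)] If $N\ge1400\,\cW$, a record is made at every power of two $\kappa\in[2^{16}\eta,2^{2\Lambda}]$.
\item[(iii)] If \eqref{eq:noise} holds on all of $\mathbb{R}^n$, every record, of any level, satisfies $\res(\hat z_\kappa)\le5\kappa+64\eta$.
\end{enumerate}
\end{theorem}

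For a tolerance $\epsilon$, let $\hat z(\epsilon)$ be the record whose level lies in $[\epsilon/16,\epsilon/8)$. If a requested record does not exist, we return instead the point obtained from $z^0$ by one $x$-update. The tolerance only selects a record and does not affect the run.

\begin{theorem}[Convergence rate]\label{thm:rate}
Assume (a1), (a2) and the hypotheses of Lemma \ref{lem:moment}(ii). Let $\sigma$ be given by \eqref{eq:sigma}, and let $\bar L\le\infty$ satisfy \eqref{eq:two} with $q=2$. There is an absolute constant $c$ with the following property. If $\epsilon,L_1,\Delta\in[2^{-\Lambda/4},2^{\Lambda/4}]$ and
\begin{equation}\label{eq:rate}
N\ge c\min\Big\{\frac{L_1\Delta\sigma^2}{\epsilon^4},\ \frac{\bar L\Delta\sigma}{\epsilon^3}\Big\}+c\,\Lambda^4\Big(1+\frac{L_1\Delta+\sigma^2}{\epsilon^2}\Big),
\end{equation}
then $\res(\hat z(\epsilon))\le\epsilon$ with probability at least $1-2^{-8\Lambda}$. If also $L_H\le2^{\Lambda/4}$, then $\E\res(\hat z(\epsilon))\le\epsilon$.
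\end{theorem}

With the default $\Lambda$, the number $2^{\Lambda/4}$ grows faster than any power of $N$. The range conditions therefore hold on any fixed problem once $\epsilon$ is small and \eqref{eq:rate} is met. By Remark \ref{rem:sum}, the rate is $\mathcal{O}(\epsilon^{-3})$ in the finite-sum case of \cite{BLZ}.

\begin{remark}[Optimality]
Take $F=H=0$, variance at most $\sigma^2$ and $\epsilon$ small. By \cite[Theorem 3]{ACD}, in high dimension every randomized algorithm needs $\Omega(L_1\Delta\sigma^2\epsilon^{-4})$ samples to reach $\E\|\nabla G\|\le\epsilon$. It needs $\Omega(\bar L\Delta\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$ samples if $\tg$ is $\bar L$-Lipschitz in mean square. These bounds apply to algorithms that know the constants. Each entry of the minimum in \eqref{eq:rate} is thus optimal for its class up to an absolute factor.
\end{remark}

The next two corollaries use the default $\Lambda$. The first one removes the tolerance.

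\begin{corollary}\label{cor:notol}
Assume (a1), (a2) and the hypotheses of Lemma \ref{lem:moment}(ii), with $q=2$ and $L_1,\sigma>0$. Let $z^{\rm out}$ be the last record of level at least $N^{-2/5}$. There are an absolute constant $c'$ and a number $N_0=N_0(L_1,\bar L,L_H,\Delta,\sigma)$ such that
\[
\E\res(z^{\rm out})\le c'\min\Big\{\Big(\frac{L_1\Delta\sigma^2}{N}\Big)^{1/4},\ \Big(\frac{\bar L\Delta\sigma}{N}\Big)^{1/3}\Big\}\qquad\text{for all }N\ge N_0 .
\]
\end{corollary}

\begin{corollary}[Unknown exponents]\label{cor:tails}
Assume (a1) and (a2). Let $\alpha\in(0,1]$, $p\in(1,2]$ and $L,\sigma>0$. Suppose that, for $y\in\cY$ and $\|y'-y\|\le1$,
\[
\|\nabla G(y')-\nabla G(y)\|\le L\|y'-y\|^{\alpha},\qquad\E\,\xi(y;\omega)=0,\qquad\E\|\xi(y;\omega)\|^p\le\sigma^p .
\]
Let $\epsilon\le\epsilon_0(L,\sigma,\Delta,p,\alpha)$ and
\[
N\ge c_{p,\alpha}\,\frac{\Delta}{\epsilon}\Big(\frac L\epsilon\Big)^{1/\alpha}\Big(\frac\sigma\epsilon\Big)^{p/(p-1)},
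\]
where $c_{p,\alpha}$ depends only on $p$ and $\alpha$. Then $\res(\hat z(\epsilon))\le\epsilon$ with probability at least $1-2^{-8\Lambda}$. If the two noise conditions hold on all of $\mathbb{R}^n$, the same is true of the last record.
\end{corollary}

For $\alpha=1$ and $p=3/2$ this gives $\epsilon^{-5}$, against $\epsilon^{-6}$ in \cite{LZ,HFH} for unknown $p$.

Under ES we selected a record by a tolerance, or by a cut-off that takes effect only for $N\ge N_0$. Some such device is necessary.

\begin{proposition}\label{prop:select}
Let $n=1$, $F=H=0$, $y^0=0$ and $\mu=1/(12N)$. There are two instances with $\Delta=1$:
\begin{itemize}
\item $G_1$, with $L_1\le1$ and an unbiased estimator satisfying \eqref{eq:ES} with $A_0=B_0=C_0=1$;
\item $G_2$, with $L_1=\mu^2/2$ and exact gradients.
\end{itemize}
For every algorithm that makes at most $N$ gradient queries and outputs one point $\hat y$, either $|G_1'(\hat y)|\ge1$ with probability at least $1/3$ on the first instance, or $|G_2'(\hat y)|\ge\mu/2$ with probability at least $1/2$ on the second.
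\end{proposition}

On these instances Theorem \ref{thm:rate} provides records of accuracy $\mathcal{O}(N^{-1/4})$ and $\tilde{\mathcal{O}}(N^{-3/2})$, respectively. No algorithm with a single output and no side information achieves both. The theorems, corollaries and proposition are proved in Appendix \ref{app:thm}.

\section{Application to Quantized Networks}\label{sec:app}

In \eqref{eq:quant} we take $x=\tilde W$, $y=W$ and $L_H=\lambda$. Part (a) of Algorithm \ref{alg:step} becomes
\[
\tilde W\leftarrow\mathrm{Proj}_{\cQ}\Big(\frac{\tilde W+W}{2}\Big),\qquad d=g+\lambda(W-\tilde W).
\]
For binary weights with one scale per layer, the projection keeps the signs and replaces the magnitudes in each layer by their mean \cite{RORF}. The next result needs neither a globally Lipschitz gradient nor ES.

\begin{corollary}\label{cor:net}
Let $G$ be the average of finitely many non-negative losses $G_i$ with locally Lipschitz gradients, and let $\tg$ be the gradient of a uniformly sampled loss. Let $\cQ$ be closed, and suppose that $\cQ$ is bounded or that $G$ is coercive. Fix $\lambda_0>0$ and start from $W^0=\tilde W^0\in\cQ$.

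Then there are $C,\epsilon_0>0$ such that, for all $\lambda\ge\lambda_0$, $\epsilon\le\epsilon_0$ and $N\ge C\epsilon^{-3}$, ATAM with the default $\Lambda$ satisfies $\res(\hat z(\epsilon))\le\epsilon$ with probability at least $1-2^{-8\Lambda}$.
\end{corollary}

This covers networks of any depth whose activations and loss are twice continuously differentiable. Weight decay makes $G$ coercive. The constant $C$ depends on the initial loss and on local bounds for the $\nabla G_i$, but not on $\lambda$ or on the number of summands. As in \cite{BLZ}, the theory does not cover ReLU activations.

\section{Conclusion}\label{sec:end}

For the three-block problem, not knowing the smoothness of $G$, the noise or the initial gap costs only an additive, lower-order number of samples. The leading term is minimax optimal, is independent of the coupling, and depends only on the problem near a sublevel set.

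The result is about complexity and concerns a new algorithm rather than STAM itself. Our absolute constants are large, and we report no experiments. We have not determined the best power of $\Lambda$ in the additive term.

\appendix

\section{Proofs of Lemmas \ref{lem:moment}, \ref{lem:max}, \ref{lem:step}, \ref{lem:audit} and \ref{lem:good}}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
A minimum is at most a weighted geometric mean. Hence, for $p\in(1,2]$,
\begin{equation}\label{eq:psi}
\psi(t)\le t^{2-p}(t^2/\cB)^{p-1}=t^p\,\cB^{1-p}.
\end{equation}
This gives (i).

For (ii), every $y\in\cY$ satisfies $G(y)\le\Phi(z^0)+\Delta-\inf R$. Smoothness gives $\|\nabla G(y)\|^2\le2L_1(G(y)-\inf G)$. Insert these two bounds and \eqref{eq:ES} into $\E\|\xi\|^2=\E\|\tg\|^2-\|\nabla G\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Put $X_i'=X_i\mathbf{1}\{\|X_i\|\le\cB\eta\}$ and $X_i''=X_i-X_i'$, and write $\E_i$ for expectation given $\mathcal{F}_{i-1}$. The hypothesis gives $\E_i\|X_i'\|^2\le\cB\eta^2$ and $\E_i\|X_i''\|\le\eta$. Since $\E_iX_i=0$,
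\[
X_i=(X_i'-\E_iX_i')+(X_i''-\E_iX_i'').
\]
By Doob's $L^2$ inequality, the partial sums of the first terms have expected maximal norm at most $2\eta\sqrt{r\cB}\le2r\eta$. For the second terms the triangle inequality gives $2r\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
By (a2), the function minimized in part (a) is at least
\[
R(v,y)-H(x,y)+\tfrac{L_H}{2}\|v-x\|^2 .
\]
Since $R(\cdot,y)$ is bounded below, that function is coercive. It is also lower semicontinuous, so $x'$ exists. Comparison with $v=x$ gives
\begin{equation}\label{eq:xdesc}
R(x',y)\le R(x,y)-\tfrac{L_H}{2}\|x'-x\|^2=R(x,y)-\frac{a^2}{18L_H}.
\end{equation}
The optimality condition is $-\nabla_xH(x,y)-2L_H(x'-x)\in\partial F(x')$. Therefore
\begin{equation}\label{eq:xres}
\dist\big(0,\nabla_xH(x',y)+\partial F(x')\big)\le a ,
\end{equation}
which proves the claim about stalls.

A $y$-update lowers $M$ by at least $s\|d\|-L_Hs^2/2\ge\kappa s$. Thus $M$ never increases, and the routine stops at the latest when $\ell$ reaches $h$.

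In a pass that does not return, either $a>\kappa$ or a $y$-update with $s=\kappa/L_H$ is made. Such a pass lowers $M$ by at least $\kappa^2/(18L_H)$, while the total decrease stays below $\kappa h$. There are at most $18L_Hh/\kappa$ such passes.
\end{proof}

We next show that the two measurements of a trial are accurate. Let $\tau$ be the first index $i\le m$ with $y_i\notin\cY$, and put $\tau=m$ if there is none. Then $y_i\in\cY$ for $i<\tau$. If $y_\tau\in\cY$, then $\tau=m$ and the whole path lies in $\cY$.

\begin{lemma}\label{lem:acc}
Assume the hypotheses of Lemma \ref{lem:audit}.
\begin{enumerate}
\item[(i)] In a regular trial, $3u\le\Delta$ and
\begin{equation}\label{eq:taylor}
|G(y_{i+1})-G(y_i)-\langle\nabla G(y_i),y_{i+1}-y_i\rangle|\le\eta h\qquad(i<\tau).
\end{equation}
Moreover, with conditional probability at least $1-2^{-J}$,
\begin{equation}\label{eq:accS}
\max_{k\le\tau}\big|S_k-(\Phi(z_k)-\Phi(z_0))\big|\le u .
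\end{equation}
\item[(ii)] In any trial, condition on the past, the path and $I$. If \eqref{eq:noise} holds at $y_{I+1}$, then with probability at least $1-2^{-J}$,
\begin{equation}\label{eq:accV}
\big|V-\|\nabla G(y_{I+1})+\nabla_yH(z_{I+1})\|\big|\le64\eta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following fact twice. If $J$ independent events each have probability at most $1/16$, then at least half of them occur with probability at most $2^J16^{-J/2}=2^{-J}$.

(i) Since $h\le\bar h$, \eqref{eq:reg} gives $3u\le\Delta$. Together with $m\ge\cK$, it also gives $h\le\Delta/(\eta m)\le\rho$. Now \eqref{eq:taylor} follows from (a3) and $\|y_{i+1}-y_i\|\le h$.

Condition on the past and on the path, which fixes $\tau$. For each $j$, the scalars
\[
X_i=h^{-1}\langle\xi(y_i;\omega'_{ij}),y_{i+1}-y_i\rangle\mathbf{1}\{i<\tau\},\qquad 0\le i<m,
\]
are independent and centered, and $|X_i|\le\|\xi(y_i;\omega'_{ij})\|\mathbf{1}\{i<\tau\}$. Since $\psi$ is increasing and $m\ge\cB$, Lemma \ref{lem:max} applies. By Markov's inequality, all their partial sums have modulus at most $64m\eta$, except with probability $1/16$. In that case \eqref{eq:taylor} yields
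\[
\max_{k\le\tau}\big|S^j_k-(\Phi(z_k)-\Phi(z_0))\big|\le65\eta mh\le u .
\]
If this holds for more than half of the indices $j$, it holds for the medians.

(ii) Lemma \ref{lem:max} gives $\E\|\bar g^j-\nabla G(y_{I+1})\|\le4\eta$. Each of these $J$ independent errors therefore exceeds $64\eta$ with probability at most $1/16$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:audit}]
Exclude the two exceptional events of Lemma \ref{lem:acc}. Both a success and a record require a safe trial. For a safe trial, \eqref{eq:accS} gives
\[
\Phi(z_\tau)\le\Phi(z_0)+3u\le\Phi(z^0)+\Delta .
\]
Thus $y_\tau\in\cY$, so $\tau=m$ and the whole path lies in $\cY$.

Now (i) follows from \eqref{eq:accS} with $k=m$. For (ii), Lemma \ref{lem:step} and \eqref{eq:accV} give
\begin{equation}\label{eq:rec}
\res(\hat z_\kappa)\le\kappa+4\kappa+64\eta ,
\end{equation}
which is at most $6\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:good}]
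All probabilities are conditional on the past. Put $e_i=g_i-\nabla G(y_i)$. We first show that
\begin{equation}\label{eq:track}
\E\big[\|e_i\|\mathbf{1}\{i<\tau\}\big]\le8\eta\qquad(0\le i<m).
\end{equation}
For $k<m$, the event $\{k<\tau\}$ is determined by $y_0,\dots,y_k$. It is therefore known before the samples for $g_k$ are drawn. Let $i_0$ be the largest multiple of $b$ with $i_0\le i$. Since $Jb\ge\cB$, Lemma \ref{lem:max} gives $\E[\|e_{i_0}\|\mathbf{1}\{i_0<\tau\}]\le4\eta$.

If $\chi=0$, then $\|y_i-y_{i_0}\|\le bh\le\rho$. By (a3), $\|e_i\|\le\|e_{i_0}\|+\eta$ on $\{i<\tau\}$, and \eqref{eq:track} follows.

If $\chi=1$, then on $\{i<\tau\}$ we have
\[
e_i=e_{i_0}+\frac1{Jb}\sum_{k=i_0+1}^{i}\sum_{j=1}^JX_{kj},\qquad
X_{kj}=b\,\big[\xi(y_k;\omega_{kj})-\xi(y_{k-1};\omega_{kj})\big]\mathbf{1}\{k<\tau\}.
\]
In lexicographic order the $X_{kj}$ are martingale differences. By \eqref{eq:two}, their conditional $q$-th moments are at most $(\bar Lbh)^q\le(\bar L\bar\rho)^q=\eta^q\cB^{q-1}$. By \eqref{eq:psi} they satisfy the hypothesis of Lemma \ref{lem:max}. Pad them with zeros to $Jb$ terms. The lemma bounds the expected norm of the normalized sum by $4\eta$, which proves \eqref{eq:track}.

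By \eqref{eq:track} and Markov's inequality, with probability at least $0.98$,
\begin{equation}\label{eq:sume}
\sum_{i<\tau}\|e_i\|\le400\,\eta m .
\end{equation}
Suppose that \eqref{eq:sume} holds, and let $n_k$ be the number of moves among the first $k$ steps. Lemma \ref{lem:step} and \eqref{eq:taylor} give, for $k\le\tau$,
\[
\Phi(z_k)-\Phi(z_0)\le-\kappa hn_k+h\sum_{i<k}(\|e_i\|+\eta)\le-\kappa hn_k+u ,
\]
because $401\eta\le\kappa/100$. Taking $k=\tau$ shows that $y_\tau\in\cY$, so the whole path lies in $\cY$. If \eqref{eq:accS} holds as well, then $S_k\le-\kappa hn_k+2u$ for all $k\le m$, and the trial is safe. There are two cases.

If $n_m\ge0.09m$, then $S_m\le-7u$ and the trial is a success.

If $n_m<0.09m$, then more than $0.91m$ steps are stalls. By \eqref{eq:sume}, at most $0.01m$ indices have $\|e_i\|>\kappa$. Given such a path, step $I$ is therefore a stall with $\|e_I\|\le\kappa$ with probability at least $0.9$. In that event
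\[
\|\nabla G(y_{I+1})+\nabla_yH(z_{I+1})\|\le\eta+\|e_I\|+\|g_I+\nabla_yH(z_{I+1})\|\le3\kappa+\eta .
\]
If \eqref{eq:accV} holds, then $V\le4\kappa$ and a record is made.

The probability of a failure is thus at most $0.02+0.1+2^{1-J}\le1/3$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:rate} and Related Results}\label{app:thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $5JT=7000\Lambda^4$, we have
\begin{equation}\label{eq:m}
\max\{\cK,\cB\}\le\frac{N}{14000\Lambda^4}<m\le2^{\Lambda}.
\end{equation}
There are at most $2(5\Lambda+1)(\Lambda+1)\le12\Lambda^2$ settings.

\emph{The exceptional event.} Fix a good setting. Let $Z_t$ be the sum of the changes of its score in the regular trials among the first $t$ trials. Regularity and the selected setting are determined by the past. By Lemma \ref{lem:good}, $2^{Z_t}$ is a non-negative supermartingale, since $\frac13\cdot2+\frac23\cdot\frac12=1$. By the maximal inequality, $Z_t$ ever reaches $J$ with probability at most $2^{-J}$.

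Exclude this event for every good setting, and exclude the exceptional events of Lemma \ref{lem:acc} in every trial. The excluded probability is at most
\[
(12\Lambda^2+280\Lambda^3)\,2^{-10\Lambda}\le2^{-8\Lambda}.
\]
The rest of the argument is deterministic.

\emph{Regularity.} The level never increases, so the trials with $\kappa\ge2^{16}\eta$ form an initial segment. We claim that all of them are regular. At the start, $\kappa m\bar h\le2^{-\Lambda}\le\Delta$. Only a success changes $\bar z$ or $\bar h$. In a regular trial, a success lowers $\Phi(\bar z)$ by at least $6u$ from a value at most $\Phi(z^0)$. Hence
\[
3\kappa m(2h)/100=6u\le\Delta .
\]
The last two conditions of \eqref{eq:reg} are therefore preserved, which proves the claim. It follows that no good setting reaches score $J$ during this segment.

\emph{Parts (i) and (iii).} The bound on the records in (i) is Lemma \ref{lem:audit}(ii). By Lemma \ref{lem:step} and \eqref{eq:reg}, a regular trial uses at most
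\[
m+18L_Hmh/\kappa\le m+600L_H\Delta/\kappa^2
\]
proximal steps. Multiplying by $T$ and using $\kappa\ge2^{16}\eta$ gives the stated count. Under the hypothesis of (iii), \eqref{eq:accV} holds in every trial, so \eqref{eq:rec} holds for every record.

\emph{Part (ii).} Put $\rho_*=\max\{\rho,\bar\rho\}$, with $\chi_*=0$ if $\rho_*=\rho$ and $\chi_*=1$ otherwise. Let $b_*\ge1$ be the least power of two with $Jb_*\ge\cB$. Then $b_*\le m$ and $Jb_*\le J+2\cB$. Let $h_*$ be the largest power of two not exceeding $\min\{\rho,\rho_*/b_*\}$. Then $2^{-4\Lambda}\le h_*\le2^{\Lambda}$, and every setting $(h,b_*,\chi_*)$ with $h\le h_*$ is good. Moreover,
\[
\frac1{h_*}\le\frac2\rho+\frac{2b_*}{\rho_*}\le\frac4\rho+\frac{4\cB}{J\rho_*}.
\]
By \eqref{eq:m} and $N\ge1400\cW$, we have $Jm>\cW/\Lambda^3$. Therefore
\[
n_*:=\frac{\Delta}{\eta mh_*}\le\frac{4\cK}{m}+\frac{4\cW}{Jm}\le4+4\Lambda^3 .
\]

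Suppose that (ii) is false. Then the level never drops below $2^{16}\eta$, so every trial is regular. The setting $(\min\{\bar h,h_*\},b_*,\chi_*)$ is always available. Hence all $T$ trials are performed, each with $h\ge\min\{\bar h,h_*\}$. We count them.
\begin{itemize}
\item A success with $h\ge h_*$ lowers $\Phi(\bar z)$ by at least $6u\ge\eta mh_*$. There are at most $n_*$ of these.
\item A success with $h<h_*$ has $h=\bar h$, so it doubles the ceiling. There are at most $5\Lambda$ of these.
\item A record halves $\kappa$, which stays in $[2^{-\Lambda},2^{2\Lambda}]$. There are at most $3\Lambda$ records.
\item No score exceeds $J$. The failures therefore outnumber the other trials by at most $12\Lambda^2J=120\Lambda^3$.
\end{itemize}
Thus
\[
T\le2(n_*+8\Lambda)+120\Lambda^3\le128\Lambda^3+16\Lambda+8<140\Lambda^3=T,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
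Take $\eta=2^{-20}\epsilon$, $\rho=\eta/L_1$ and $\cB=\max\{1,\sigma^2/\eta^2\}$. Both assumptions hold, by Lemma \ref{lem:moment}. The range conditions of Theorem \ref{thm:main} hold because $\Lambda\ge40$.

We have $\cK=L_1\Delta/\eta^2$. If $\sigma\ge\eta$, then $\cW=\min\{L_1\Delta\sigma^2/\eta^4,\bar L\Delta\sigma/\eta^3\}$. Otherwise $\cW\le\cK$. For a large absolute $c$, \eqref{eq:rate} thus implies both conditions on $N$ in Theorem \ref{thm:main}. Since $2^{16}\eta=\epsilon/16$, the requested record exists and has residual at most $3\epsilon/4$, with probability at least $1-2^{-8\Lambda}$.

For the expectation we bound the residual on every outcome. Put $L=L_1+L_H\le2^{1+\Lambda/4}$ and $U(z)=\sqrt{2L(\Phi(z)-\inf\Phi)}$. For fixed $x\in\operatorname{dom}F$, the function $\Phi(x,\cdot)-\inf\Phi$ is non-negative and $L$-smooth. Hence $\|\nabla_y\Phi\|\le U$, and $U$ is $L$-Lipschitz in $y$.

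Every point generated is reached from $z^0$ by $x$-updates, which do not increase $U$, and by $y$-updates of total length at most $Tm2^{\Lambda}\le2^{2\Lambda}$. At such a point,
\[
\|\nabla_y\Phi\|\le\sqrt{2L\Delta}+L\,2^{2\Lambda}.
\]
The $x$-part of the residual is at most $2^{2\Lambda}$ at a record. At the point returned in place of a missing record, it is at most $3\sqrt{2L_H\Delta}$, by \eqref{eq:xdesc} and \eqref{eq:xres}. Every possible output therefore satisfies
\begin{equation}\label{eq:crude}
\res\le2^{3\Lambda}.
\end{equation}
It follows that $\E\res(\hat z(\epsilon))\le3\epsilon/4+2^{-5\Lambda}\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:notol}]
Put $\epsilon=\min\{(2cL_1\Delta\sigma^2/N)^{1/4},(2c\bar L\Delta\sigma/N)^{1/3}\}$. The first term of \eqref{eq:rate} is then at most $N/2$, and the second is $\mathcal{O}(N^{2/3}\log^8N)$. For large $N$, all conditions of Theorem \ref{thm:rate} hold and $\epsilon/16\ge N^{-2/5}$. By its proof, a record of level in $[N^{-2/5},\epsilon/8)$ exists with probability at least $1-2^{-8\Lambda}$.

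Now apply Theorem \ref{thm:main}(i) with $\eta=2^{-16}N^{-2/5}$. Its conditions hold for large $N$, since then $\max\{\cK,\cB\}=\mathcal{O}(N^{4/5})$. Hence $\res(z^{\rm out})\le3\epsilon/4$ with probability at least $1-2^{1-8\Lambda}$. With \eqref{eq:crude}, this gives $\E\res(z^{\rm out})\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tails}]
Take $\eta=2^{-20}\epsilon$, $\rho=(\eta/L)^{1/\alpha}$ and $\cB=(\sigma/\eta)^{p/(p-1)}$. For small $\epsilon$ we have $\rho\le1\le\cB$, and both assumptions hold. Choose $c_{p,\alpha}$ so that the hypothesis reads $N\ge1400\cK\cB$.

Both $\cK$ and $\cB$ are constant multiples of positive powers of $1/\epsilon$. Thus $\max\{\cK,\cB\}=\mathcal{O}(N^{1-s})$ for some $s>0$, and $1/\eta$ and $1/\rho$ are bounded by a power of $N$. The remaining conditions of Theorem \ref{thm:main} therefore hold for small $\epsilon$, and parts (i) and (ii) give the first claim. The last record has level below $\epsilon/8$, so part (iii) gives the second.
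\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:select}]
We use the standard device of hiding the true gradient in a rare event. Let $G_1(y)=\mu y^2/2$ and $G_2(y)=(\mu y-2)^2/4$. For a Bernoulli variable $\beta$ of mean $2\mu$, put
\[
\tg_1(y)=G_2'(y)+\frac{\beta}{2\mu}\big(G_1'(y)-G_2'(y)\big).
\]
This estimator is unbiased. Since $G_1'(y)-G_2'(y)=(\mu-\mu^2/2)y+\mu$, its variance is at most $\mu y^2+\mu\le2G_1(y)+1$. This is the stated ES inequality.

With probability at least $1-2\mu N=5/6$, all $N$ draws of $\beta$ vanish. The algorithm then sees the same answers on both instances.

If $\hat y<1/\mu$ with probability at least $1/2$ on the second instance, we are done, because $|G_2'|>\mu/2$ at such points. Otherwise $\hat y\ge1/\mu$ with probability at least $1/2-1/6$ on the first instance, and $|G_1'|\ge1$ at such points.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:net}]
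Take $\Delta=G(W^0)+1$. For all $\lambda\ge\lambda_0$,
\[
\cY\subset\{W:\ G(W)+\tfrac{\lambda_0}{2}\dist^2(W,\cQ)\le2\Delta\},
\]
and the set on the right is bounded. Fix a closed ball containing its unit neighborhood. Choose $\bar L,\sigma>0$ so that, on this ball, every $\nabla G_i$ is $\bar L$-Lipschitz and has norm at most $\sigma$. Then \eqref{eq:two} holds with $q=2$.

For small $\eta=2^{-20}\epsilon$, both assumptions hold with $\rho=\eta/\bar L$ and $\cB=\sigma^2/\eta^2$. This gives $\cW\le\bar L\Delta\sigma/\eta^3$ and $\max\{\cK,\cB\}=\mathcal{O}(\epsilon^{-2})$. None of these numbers depends on $\lambda$, so Theorem \ref{thm:main} yields the claim.
\end{proof}

\end{document}
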